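\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ABLQ}{\mathrm{ABLQ}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Star}{\mathsf{Star}}
\newcommand{\Pin}{\mathsf{Pin}}

\title{How Private is DP-SGD When a Record is Actually Removed?}
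\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{chua24} showed that DP-SGD with shuffled batches can be far less private than the
Poisson accountant reports. Their analysis replaces a record by a zero placeholder, and in
that model no single-pass sampler is worse than one unamplified Gaussian mechanism. We show
that this ceiling disappears under add-remove adjacency, and we determine how far the gap
extends. For the shuffle buffer of \texttt{tf.data}, with $M$ slots and $T$ batches of size
$b$, we prove lower and upper bounds showing that the required noise scales as $b\sqrt T/M$,
up to logarithmic terms. Thus one pass over $N$ records costs about as much privacy as $N/M$
passes over $M$ records. For fixed $b$ and $M$, the required noise is asymptotically exactly
$2(1-(1-1/M)^b)\sqrt T$ times the unamplified noise. A similar lower bound holds for every
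fixed-size, single-pass sampler that moves records a bounded distance, even if only the
averaged iterate of one-dimensional least squares is released. In one concrete setting, the
Poisson accountant gives $\eps<0.01$ and the unamplified bound gives $\eps<3.7$, while the
true value exceeds $48$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Differentially private stochastic gradient descent (DP-SGD) \citep{abadi16} clips per-example
gradients, sums them over a mini-batch, and perturbs the sum with Gaussian noise. Its privacy
is usually computed for Poisson-sampled batches. Training pipelines, in contrast, tend to read
the data in order, shuffle it to some extent, and cut it into batches of equal size.
\citet{chua24} proved that the difference matters: a uniform shuffle can be nearly as bad as
no shuffle.

Their lower bound comes with a ceiling. They use \emph{zero-out} adjacency, in which an absent
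record leaves a placeholder behind. In that model, any data-independent sampler that uses each
record at most once is at least as private as a single Gaussian mechanism $\cG$, by the
argument for their Theorem~4.1. We call this the \emph{unamplified bound}. For small noise
their lower bound almost meets it. This suggests that their result has little room to improve,
and that reporting the unamplified bound is safe.

However, they set two matters aside. One is \emph{add-remove} adjacency, for which the Poisson
guarantee is normally stated, and which their samplers do not support (their Section~2.2). The
other is the finite shuffle buffer of \texttt{tf.data.Dataset.shuffle}, which they single out
as needing its own analysis (their Section~5). We show that the two together break the ceiling.

Removing a record moves every later record forward by one position. Without shuffling, this
plainly changes every later batch. One might expect a buffer that displaces records at random
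by thousands of positions to hide a shift of one. Table~\ref{tab:main} shows that it does not.
Moreover, a larger dataset makes the guarantee \emph{worse}.

\begin{table}[t]
\centering
\begin{tabular}{cccccc}
\toprule
$T$ & $\sigma$ & Poisson & Uniform shuffle & Unamplified & Shuffle buffer\\
 & & (add-remove) & (zero-out) & bound & (add-remove)\\
\midrule
$10^4$ & $0.5$ & $<1.96$  & $>10.994$   & $<11.0$ & $\mathbf{>27}$\\
$10^4$ & $1.3$ & $<0.031$ & $>0.26$     & $<3.7$  & $\mathbf{>9.8}$\\
$10^5$ & $0.4$ & $\le 3$  & $\ge 14.45$ & $<14.5$ & $\mathbf{>210}$\\
$10^5$ & $1.3$ & $<0.01$  & $>0.029$    & $<3.7$  & $\mathbf{>48}$\\
\bottomrule
\end{tabular}
\caption{Values of $\eps$ at $\delta=10^{-6}$ for a single pass. The Poisson (rate $1/T$) and
uniform shuffle columns are from \citet{chua24}. The last column is
Proposition~\ref{prop:explicit} with batch size $b=1000$ and buffer size $M=10^4$.}
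\label{tab:main}
\end{table}

\paragraph{Batch Linear Queries and the Shuffle Buffer.}
Following \citet{chua24}, we treat DP-SGD as a post-processing of the adaptive batch linear
queries mechanism $\ABLQ_\cB$, where $\cB$ is a batch sampler. The batch size $b$ and the number
of batches $T$ are fixed, and $N:=bT$. A sampler accepts any dataset with at least $N$ records,
and records not emitted by the end of batch $T$ are unused, as when a final partial batch is
dropped. Add-remove adjacency is then well defined. Algorithm~\ref{alg:buffer} gives the
shuffle buffer, denoted $\cU$; we write $\cP$ for Poisson subsampling. Our question is:
\begin{quote}
\textsl{How much noise does $\ABLQ_\cU$ need in order to hide the removal of one record?}
\end{quote}

\begin{algorithm}[t]
\caption{$\cU_{b,T,M}$: Shuffle Buffer Batch Sampler}
\label{alg:buffer}
\begin{algorithmic}
\STATE \textbf{Parameters:} Batch size $b$, number of batches $T$, buffer size $M\le N=bT$.
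\STATE \textbf{Input:} Number of records $n\ge N$.
\STATE Put index $k$ in slot $k$, for each $k\in[M]$.
\STATE Draw $\omega_1,\dots,\omega_{n-M}$ independently and uniformly from $[M]$.
  \hfill(\emph{refill steps})
\STATE Let $\omega_{n-M+1},\dots,\omega_n$ be a uniformly random ordering of $[M]$.
  \hfill(\emph{draining steps})
\FOR{$j=1,\dots,N$}
\STATE $\pi(j)\gets$ the index in slot $\omega_j$.
\STATE If $j\le n-M$, refill slot $\omega_j$ with index $j+M$.
\ENDFOR
\RETURN $S_t=\{\pi((t-1)b+1),\dots,\pi(tb)\}$ for $t=1,\dots,T$.
\end{algorithmic}
\end{algorithm}

\subsection{Our Contributions}

Let $\sigma_\cB(\eps,\delta)$ be the least noise for which $\ABLQ_\cB$ is $(\eps,\delta)$-DP under
add-remove adjacency. Let $\sigma_\cG(\eps,\delta)$ be the noise prescribed by the unamplified
bound.

\begin{description}[leftmargin=1em]
\item[\boldmath Bounded displacement vs $\cG$.]
Suppose a sampler skips no record and moves none by more than $D$ positions. However it is
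randomized, it satisfies (Theorem~\ref{thm:local})
\[
\sigma_\cB\ \ge\ \frac{2(N-D)}{(2D+b)\sqrt T}\cdot\sigma_\cG .
\]
So for large $T$, merely matching the unamplified bound requires displacement
$\Omega(b\sqrt T)$. The leak already appears in the averaged iterate of least squares on sorted
data (Corollary~\ref{cor:ls}).

\item[\boldmath $\cU$ vs $\cP$.]
Let $\sigma_*=\frac bM\sqrt{T\log(1/\delta)}/\eps$. Up to a constant, this is the noise that
\citet{abadi16} prescribe for $T$ Poisson steps at rate $b/M$, rather than $b/N$. For $\eps\le1$,
under mild conditions on $\delta$ and $M$, and when $\sigma_*\ge\log(N/\delta)$, we prove
(Theorem~\ref{thm:buffer})
\[
\Omega\big(\sigma_*/\log(2b)\big)\ \le\ \sigma_\cU\ \le\ O(\sigma_*).
\]
The bounds match up to a constant once $T\gtrsim M\eps^2/\log(1/\delta)$. The upper bound covers
all datasets and all adaptive queries, in any dimension.

\item[\boldmath $\cU$ vs $\cG$.]
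For all fixed $b,M,\eps,\delta$, as $T\to\infty$ (Theorem~\ref{thm:limit}),
\[
\sigma_\cU\ \sim\ 2\big(1-(1-1/M)^b\big)\sqrt T\cdot\sigma_\cG .
\]
Under zero-out adjacency the same implementation never needs more than $\sigma_\cG$. The two
adjacency notions are therefore separated by an unbounded factor.
\end{description}

\subsection{Technical Overview}

\begin{description}[leftmargin=1em]
\item[Lower bounds.]
Reordering records does not change their sum. Let each record store its own position. If the
records of a batch come from a window of width $W$, a bounded query can report their offsets in
that window, scaled by $2/W$. Adding all $T$ answers cancels the randomness of the sampler and
leaves noise of scale $\sigma\sqrt T$. Removing the first record increases almost $N$ offsets by
one, which moves the total by about $2N/W$. In the shuffle buffer a few records fall outside the
window. We control them using negative dependence of the departure times.

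\item[Upper bound.]
Up to two substitutions, removing a record is equivalent to keeping the dataset aligned and
making one slot pass its arrivals straight to the output. If the steps at which this slot is
chosen were revealed, we would pay for about $N/M$ unamplified substitutions. To hide these steps,
we use the Gaussian noise to make about half of the records in a set of slots imitate the special
slot. We can then discard the special slot altogether: the same output law arises from an
ordinary buffer in which new records become imitators slightly more often. A moment bound on this
small bias completes the proof.

\item[Exact limit.]
When the noise is of order $\sqrt T$, earlier answers say almost nothing about the current
contents of the buffer. Each batch can then be replaced by its vector of inclusion probabilities,
which leaves a composition of Gaussian mechanisms.
\end{description}

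\paragraph{Related work.}
Later lower bounds and audits for shuffled DP-SGD include \citet{chua24scalable},
\citet{annamalai24} and \citet{ertan26}; the second of these also audits partial shuffling. In
their settings the unamplified bound holds, so a single pass cannot exceed it. Zero-out adjacency
is due to \citet{kairouz21} and is commonly treated as a stand-in for add-remove adjacency
\citep{pillutla25}. Removal is known to double the sensitivity of fixed-size or truncated random
batches \citep{lebeda24,feldman26}. It is also known that one edit shifts an entire stream, and
\citet{chan26} protect DP-SGD against this by adding a randomized binning stage. We know of no
earlier lower or upper bound that quantifies how well a shuffle buffer hides the shift.

Our lower bound is a relative of the theorem of \citet{holroyd13} that a deleted point can be
detected in a one-dimensional lattice with i.i.d.\ integrable perturbations. Here the observer
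sees only noisy, clipped batch sums. \citet{peres14} hide a deletion from a perturbed lattice by
shifting points along a random path, which is close in spirit to our special slot. The imitators
are the \emph{clones} of \citet{feldman21}, and the final moment bound follows \citet{abadi16}.
The new step in the upper bound is the exact simulation of a shifted stream by an unshifted one
with a biased cloning rate.

\section{Differential Privacy}\label{sec:prelims}

Logarithms are natural, $u_+:=\max\{u,0\}$, and $\Phi$ is the standard normal distribution
function.

\subsection{Adaptive Batch Linear Queries Mechanism}

On a dataset $\bx=(x_1,\dots,x_n)$ with $n\ge N$, a fixed-size sampler $\cB$ draws distinct indices
$\pi(1),\dots,\pi(N)\in[n]$ and groups them into consecutive batches $S_1,\dots,S_T$ of size $b$.
A \emph{step} is the emission of one record. The mechanism $\ABLQ_\cB$ releases
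\[
g_t=\sum_{i\in S_t}\psi_t(x_i)+e_t,\qquad e_t\sim\cN(0,\sigma^2I_d),\qquad t=1,\dots,T.
\]
Each query $\psi_t$ maps records into the Euclidean unit ball and may depend on
$g_1,\dots,g_{t-1}$.

\subsection{Adjacency Notions}

We use add-remove adjacency as defined by \citet{chua24}. One dataset is obtained from the other
by deleting one entry and keeping the rest in order, written $\bx'=\bx_{-i}$. Both must have
length at least $N$. Under zero-out adjacency the entry is instead replaced by a symbol on which
every query vanishes. All our hard datasets are sorted. The lower bounds therefore also apply to
unordered datasets that are stored in sorted order.

\subsection{Hockey Stick Divergence}

Let $D_{e^\eps}(P\|Q):=\sup_E\{P(E)-e^\eps Q(E)\}$ for $\eps\ge0$. Write
$P\approx_{\eps,\delta}Q$ if this is at most $\delta$ in both orders. A mechanism is
$(\eps,\delta)$-DP if its output laws on any two adjacent datasets are related in this way. Let
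$\delta_\cB(\eps)$ be the least such $\delta$ for $\ABLQ_\cB$, in the worst case over dimensions
and queries. For Gaussians \citep{balle18},
\[
\Gamma(\mu,\eps):=D_{e^\eps}\big(\cN(\mu,1)\,\|\,\cN(0,1)\big)
=\Phi\Big(\frac\mu2-\frac\eps\mu\Big)-e^\eps\,\Phi\Big(-\frac\mu2-\frac\eps\mu\Big).
\]
This is continuous and strictly increasing in $\mu>0$. The unamplified bound is
$\Gamma(1/\sigma,\eps)$, and $\sigma_\cG$ solves $\Gamma(1/\sigma_\cG,\eps)=\delta$.

We use the following standard facts. The divergence is jointly convex and does not increase under
post-processing. Changing one argument by $\eta$ in total variation changes it by at most
$e^\eps\eta$. It satisfies
\begin{equation}\label{eq:chain}
D_{e^{\eps+\eps'}}(P\|R)\le D_{e^\eps}(P\|Q)+e^\eps D_{e^{\eps'}}(Q\|R).
\end{equation}
Finally, an adaptive composition of Gaussian mechanisms with noise $\sigma$ and sensitivities
$d_1,\dots,d_T$ has divergence at most $\Gamma\big((\sum_td_t^2)^{1/2}/\sigma,\eps\big)$
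\citep{dong22}.

\section{\boldmath Hard Pairs for \texorpdfstring{$\ABLQ_\cB$}{ABLQ}}\label{sec:pairs}

\begin{definition}
A sampler has \emph{displacement at most $D$} if, on every input, $|\pi(j)-j|\le D$ for all
$j\le N$ and all of the indices $1,\dots,N-D$ are emitted.
\end{definition}

Examples are deterministic batching ($D=0$), and shuffling or sorting within consecutive blocks of
$D$ records. The law of $\pi$ is arbitrary and may even depend on the data.

\paragraph{Hard pair for bounded displacement.}
Let $m=N-D$ and $W=2D+b$. For any $n\ge N+1$, take
\[
x_i=\min\{i-1,m\},\qquad \bx'=\bx_{-1},\quad\text{so that}\quad x'_i=\min\{i,m\}.
\]
On either dataset, the values in batch $t$ lie in the image of $[(t-1)b-D,\ tb+D]$ under
$\min\{\cdot,m\}$. This is an interval of length at most $W$; let $c_t$ be its midpoint. Let
$\psi_t(x)$ be $2(x-c_t)/W$ clipped to $[-1,1]$. No emitted record is clipped.

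Every record of value less than $m$ has index at most $m$, so it is emitted. The emitted values
therefore sum to $Nm-m(m+1)/2$ on $\bx$ and to $Nm-m(m-1)/2$ on $\bx'$, whatever $\pi$ is. Hence
there is a constant $c$ such that
\begin{equation}\label{eq:exact}
\sum_tg_t\sim\cN(c,\,T\sigma^2)\ \text{ on }\bx,\qquad
\sum_tg_t\sim\cN(c+2m/W,\,T\sigma^2)\ \text{ on }\bx'.
\end{equation}

\paragraph{\boldmath Hard pair for $\ABLQ_\cU$.}
Waiting times in the buffer are geometric, so the window becomes a free parameter. Fix an integer
$W$ with $b\le W\le N/2$, let $m=N-W$, and take
\begin{equation}\label{eq:pair}
x_i=\min\{(i-M)_+,m\},\qquad \bx'=\bx_{-1},\qquad
\psi_t(x)=\min\Big\{1,\ \frac2W\,(x-tb+W)_+-1\Big\}.
\end{equation}
Each record stores the time at which it enters the buffer, capped at $m$. We take $n>N+M$. The
sampler then never reaches the end of either dataset, so the attack does not rely on learning $n$.
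(On shorter datasets it applies to the first $T-\lceil M/b\rceil$ batches.) The test statistic is
again $\sum_tg_t$. Appendix~\ref{app:lower} shows that its two means differ by at least
\begin{equation}\label{eq:gap}
\Delta:=\frac{2m(1-\rho)}W,\qquad\text{where }\rho:=(1-1/M)^{W-b+1}.
\end{equation}

\section{Privacy Loss Comparisons}\label{sec:comparisons}

\subsection{\boldmath Bounded Displacement vs \texorpdfstring{$\cG$}{G}}

\begin{theorem}\label{thm:local}
If $\cB$ has displacement at most $D<N$, then for all $\sigma>0$ and $\eps\ge0$,
\[
\delta_\cB(\eps)\ge\Gamma(\mu,\eps),\qquad\text{where }\mu=\frac{2(N-D)}{(2D+b)\,\sigma\sqrt T}.
\]
\end{theorem}
\begin{proof}
Apply post-processing to \eqref{eq:exact}.
\end{proof}

For $D=0$ this gives $\mu=2\sqrt T/\sigma$. That value is exact, because a removal changes each
deterministic batch by at most one substitution. The next corollary shows that the leak needs
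neither an adversarial loss nor access to the individual iterates.

\begin{corollary}\label{cor:ls}
Let $\cB$ and $\mu$ be as in Theorem~\ref{thm:local}. Run DP-SGD on the loss $(w-x)^2/2$ with
clipping norm $1$, initial point $w_0=0$ and update $w_t=w_{t-1}-g_t/b$. If releasing only
$\bar w=\frac1T\sum_{t=1}^Tw_t$ is $(\eps,\delta)$-DP, then
\[
\delta\ \ge\ \Gamma(\mu/8,\eps)-4Te^{\eps-b^2/(8\sigma^2)}.
\]
\end{corollary}
\begin{proof}
Divide the first pair of datasets in Section~\ref{sec:pairs} by $4W$. The values in the first batch
now lie in $[0,1/4]$. The values in any two consecutive batches lie in an interval of length
$(W+b)/(4W)\le1/2$. Except with probability $2Te^{-b^2/(8\sigma^2)}$, all $|e_t|\le b/2$. In that
case, by induction, no gradient is clipped and $w_t$ equals the mean of batch $t$ minus $e_t/b$.
Then $N\bar w$ is the sum of the emitted values minus $\sum_te_t$. The two sums of emitted values
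are constants that differ by $m/(4W)$, and $m/(4W\sigma\sqrt T)=\mu/8$.
\end{proof}

A record waits more than $D$ steps in the shuffle buffer with probability at most $e^{-D/M}$. So
for $\eta\le1/3$, the buffer has displacement at most $\lceil M\log(N/\eta)\rceil$ except with
probability $\eta$. Both results therefore apply to $\cU$, at an additive cost of $2e^\eps\eta$ in
$\delta$. We next obtain sharper bounds for $\cU$.

\subsection{\boldmath \texorpdfstring{$\ABLQ_\cU$ vs $\ABLQ_\cP$}{Shuffle Buffer vs Poisson}}

\begin{theorem}\label{thm:buffer}
There is an absolute constant $C$ with the following property. Let $0<\eps\le1$ and
$0<\delta\le(\eps/100)^2$, and put
\[
\ell=\log(1/\delta),\qquad L=\log(N/\delta),\qquad \sigma_*=\frac bM\cdot\frac{\sqrt{T\ell}}\eps .
\]
Suppose that $\max\{b,CL\}\le M\le N/(CL)$. Then:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\sigma_\cU(\eps,\delta)\le C(\sigma_*+L)$;
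\item if $\sigma_*\ge1$, then $\sigma_\cU(\eps,\delta)\ge\sigma_*/(C\log(2b))$;
\item if $T\ge CM\eps^2/\ell$, then $\sigma_\cU(\eps,\delta)\ge\sigma_*/C$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) are proved in Appendix~\ref{app:lower}, using the pair \eqref{eq:pair}. Part (b)
takes a wide window, $W\approx M\log b$. Almost no record is then clipped, and the sum is almost
conserved. Part (c) takes a narrow window, $W=2b$. This gives a stronger signal but more sampling
noise, which a long run averages out. Part (a) is proved in Appendix~\ref{app:upper}. It holds for
all dataset lengths, including those for which the buffer drains.

The same pair gives an explicit bound with no restriction on $\eps$.

\begin{proposition}\label{prop:explicit}
Let $\max\{b,M\}\le W\le N/2$, and let $\rho,\Delta$ be as in \eqref{eq:gap}. Put $\kappa=2M/W$,
$v=2N\rho\kappa^2$ and $\bar\sigma=\sigma\sqrt T$. For any $z>0$ such that
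$\lambda:=(z+1/z)/\bar\sigma<1/\kappa$,
\[
\delta_\cU(\eps)\ \ge\ e^{-v/(2\bar\sigma^2)}\,\Phi\Big(\frac\Delta{\bar\sigma}-z\Big)
-\exp\Big(\eps+\frac{v\lambda^2}{2(1-\kappa\lambda)}\Big)\,\Phi(-z).
\]
\end{proposition}

Table~\ref{tab:main} uses $z=\Delta/\bar\sigma+4.5$, with $W=9M+b$ when $\sigma<1$ and $W=7M+b$ when
$\sigma=1.3$. In the last row, for instance, $\Delta/\bar\sigma\approx6.841$ and
$v/\bar\sigma^2\approx0.0856$. The bound then gives
$\delta_\cU(\eps)\ge3.2\cdot10^{-6}-e^{\eps-61.9}$, which exceeds $10^{-6}$ at $\eps=48$.

\subsection{\boldmath \texorpdfstring{$\ABLQ_\cU$ vs $\cG$}{Shuffle Buffer vs G}}

For long runs we can identify the whole privacy curve.

\begin{theorem}\label{thm:limit}
Fix $b,M\ge1$, $\eps\ge0$ and $c>0$, and let $p=1-(1-1/M)^b$. If $\sigma=c\sqrt T$, then
$\delta_\cU(\eps)\to\Gamma(2p/c,\eps)$ as $T\to\infty$. Consequently, for every $\delta\in(0,1)$,
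\[
\lim_{T\to\infty}\frac{\sigma_\cU(\eps,\delta)}{\sqrt T\,\sigma_\cG(\eps,\delta)}=2p .
\]
\end{theorem}

The proof is in Appendix~\ref{app:limit}. Here $p$ is the probability that a given slot is chosen
during a given batch. Compared with no shuffling ($M=1$), the buffer reduces the required noise by
the factor $p$, which is about $b/M$ when $M\gg b$. It does not change the growth in $T$.

\section{Conclusion \& Future Directions}

The gap found by \citet{chua24} stops at the unamplified bound only because zero-out adjacency keeps
the other records in place. When the record is actually removed, the noise that a shuffle buffer
needs grows as $b\sqrt T/M$, and our upper bound shows that no attack does substantially better.
Zero-out guarantees remain correct as stated, but for such pipelines they should not be read as
add-remove guarantees. Our attacks need a structured storage order, such as data sorted by a key
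that the loss can depend on. They do not apply after a secret uniform shuffle of the whole dataset.

Some questions remain. Theorem~\ref{thm:buffer} leaves a factor $\log(2b)$ for short runs, and its
additive term $L$ makes the upper bound uninformative at low noise. We have not optimized its
constants, so a practical accountant for $\cU$ is still missing. Finally, Theorem~\ref{thm:local}
restricts displacement rather than memory. A small buffer that holds a few records for a very long
time, or drops a few at random, escapes it. It would be useful to know the cheapest such repair.

\appendix

\section{Proofs of Theorem~\ref{thm:buffer}(b),(c) and Proposition~\ref{prop:explicit}}
\label{app:lower}

For the pair \eqref{eq:pair}, the first $N$ steps are refill steps on both datasets. We may
therefore let the buffer run forever, with the same slot choices on both. Let $\tau_i$ be the step
at which index $i$ is emitted. Then $\tau_i=(i-M)_++G_i$, where $G_i$ is geometric on
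$\{1,2,\dots\}$ with mean $M$. We begin by showing that these times are negatively dependent.

\begin{lemma}\label{lem:nd}
Let $f_1,\dots,f_k$ be bounded positive functions, either all nondecreasing or all nonincreasing.
Then $\E\prod_if_i(\tau_i)\le\prod_i\E f_i(\tau_i)$.
\end{lemma}
\begin{proof}
Let $Z_j=\prod_i\E[f_i(\tau_i)\mid\omega_1,\dots,\omega_j]$ and $h_i(j)=\E f_i(j+G_1)$. The only
factors that change at step $j$ belong to the set $A$ of indices $i\le k$ that are in the buffer
just before that step. Such a factor starts at
\[
h_i(j-1)=h_i(j)(1+\alpha_i),\qquad \alpha_i:=\frac1M\Big(\frac{f_i(j)}{h_i(j)}-1\Big).
\]
It becomes $f_i(j)$ if $i$ is emitted, and $h_i(j)$ otherwise. Each $i\in A$ is emitted with
probability $1/M$, and these events are disjoint. Hence
\[
\frac{\E[Z_j\mid\omega_1,\dots,\omega_{j-1}]}{Z_{j-1}}
=\frac{1+\sum_{i\in A}\alpha_i}{\prod_{i\in A}(1+\alpha_i)}\le1,
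\]
because the $\alpha_i$ exceed $-1$ and have a common sign. So $\E Z_j\le Z_0$. Let $j\to\infty$ and
apply bounded convergence.
\end{proof}

Put $a(j)=\min\{b\lceil j/b\rceil-W,\ m\}$ and
\[
V=\frac2W\sum_{i=1}^{N+M}\big(x_i-a(\tau_i)\big)_+ .
\]
Define $V'$ in the same way from $\bx'$. The index emitted at step $j$ is at most $j+M-1$, so its
value is at most $j$ on either dataset. The minimum in $\psi_t$ is therefore never active. An index
with $\tau_i>N$ has $a(\tau_i)=m$ and contributes nothing. Thus $Y:=N+\sum_tg_t$ equals
$V+\sum_te_t$ on $\bx$ and $V'+\sum_te_t$ on $\bx'$.

\begin{lemma}\label{lem:V}
We have $\E V'-\E V\ge\Delta$ and $\Pr[V'-V<\Delta/2]\le e^{-m(1-\rho)/8}$. Moreover,
\begin{equation}\label{eq:mgf}
\log\E e^{\lambda(V-\E V)}\le\frac{v\lambda^2}{2(1-\kappa\lambda)}\qquad(0\le\lambda<1/\kappa),
\end{equation}
and likewise for $V'$, for each of the following choices:
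\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\kappa=1$ and $v=4(N+M)W/M$;
\item $\kappa=2M/W$ and $v=2N\rho\kappa^2$, provided $W\ge M$.
\end{enumerate}
In particular, $V$ and $V'$ have variance at most $v$.
\end{lemma}
\begin{proof}
Write $W'=W-b+1$. Then $a(j)\le j-W'$ and $\rho=\Pr[G_i>W']$.

We have $x'_i\ge x_i$ for all $i$. For the $m$ indices $M\le i<M+m$, we have $x_i=i-M$ and
$x_i'=x_i+1$. If such an index has $G_i\le W'$, then $a(\tau_i)\le x_i$, and it contributes $2/W$ to
$V'-V$. Thus $V'-V\ge2J/W$, where $J$ counts these indices and $\E J=m(1-\rho)$. By
Lemma~\ref{lem:nd}, $J$ obeys the Chernoff bound for independent indicators,
$\Pr[J<\E J/2]\le e^{-\E J/8}$. This proves the first two claims.

For \eqref{eq:mgf} we combine Lemma~\ref{lem:nd} with the inequality
$\log\E e^{\lambda(X-\E X)}\le\E[e^{\lambda X}-1-\lambda X]$. Both arguments below apply without
change to $\bx'$.

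(i) The $i$th summand of $V$ is nonincreasing in $\tau_i$ and lies in $[0,2]$. If it is nonzero,
then $\tau_i-W\le a(\tau_i)<x_i\le(i-M)_++1$, so $G_i\le W$. This has probability at most $W/M$.
Each of the $N+M$ summands therefore contributes at most
$\frac WM(e^{2\lambda}-1-2\lambda)\le\frac WM\cdot\frac{2\lambda^2}{1-\lambda}$.

(ii) The sum $\sum_{i\le N+M}a(\tau_i)=\sum_{j\le N}a(j)+Mm$ is deterministic. Since
$u_+=u+(-u)_+$, it follows that $V$ differs by a constant from
$\frac2W\sum_i(a(\tau_i)-x_i)_+$. The $i$th term of this sum is nondecreasing in $\tau_i$ and
vanishes if $x_i=m$. At most $M+m\le N$ indices remain. For each of them $x_i\ge(i-M)_+$, so
$(a(\tau_i)-x_i)_+\le(G_i-W')_+$. We have
\[
\E G_i^k\le\E[G_i(G_i+1)\cdots(G_i+k-1)]=k!\,M^k .
\]
By memorylessness, each remaining index contributes at most
$\rho\sum_{k\ge2}(\kappa\lambda)^k=\rho\kappa^2\lambda^2/(1-\kappa\lambda)$.

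The variance bound follows by letting $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
Consider the event $E=\{Y>\E V+z\bar\sigma\}$ and use Lemma~\ref{lem:V}(ii). Recall that
$-1\le(\log\Phi)''\le0$ and $0<(\log\Phi)'(-z)\le z+1/z$. Bounding $\log\Phi$ by its tangent at $-z$
gives
\[
\Pr\nolimits_{\bx}[E]=\E\,\Phi\Big(-z+\frac{V-\E V}{\bar\sigma}\Big)
\le\Phi(-z)\exp\Big(\frac{v\lambda^2}{2(1-\kappa\lambda)}\Big).
\]
Let $U=(V'-\E V')/\bar\sigma$. Jensen's inequality and the lower bound on $(\log\Phi)''$ give
\[
\Pr\nolimits_{\bx'}[E]\ge\exp\Big(\E\log\Phi\big(\tfrac\Delta{\bar\sigma}-z+U\big)\Big)
\ge e^{-\E U^2/2}\,\Phi\big(\tfrac\Delta{\bar\sigma}-z\big).
\]
Finally, $\E U^2\le v/\bar\sigma^2$ and $\delta_\cU(\eps)\ge\Pr_{\bx'}[E]-e^\eps\Pr_{\bx}[E]$.
\end{proof}

\begin{lemma}\label{lem:packing}
Suppose $\ABLQ_\cU$ is $(\eps,\delta)$-DP, where $0<\eps\le1$ and $0<\delta\le(\eps/100)^2$. Suppose
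also that $m(1-\rho)\ge8\ell$, that $\Delta\ge16$, and that \eqref{eq:mgf} holds with $\kappa\le1$.
Then $T\sigma^2+v\ge2^{-10}\Delta^2\ell/\eps^2$.
\end{lemma}
\begin{proof}
Let $F(y)=\Pr_{\bx}[Y>y]$ and $\hat\sigma^2=T\sigma^2+v$. By Lemma~\ref{lem:V} and privacy, for
every $y$,
\[
F(y-\Delta/2)\le\Pr\nolimits_{\bx'}[Y>y]+\delta\le e^\eps F(y)+2\delta .
\]
Iterating $k=\lceil\ell/(4\eps)\rceil$ times gives
$F(y)\le e^{k\eps}\big(F(y+k\Delta/2)+2\delta/\eps\big)$. Take $y=\E V-\hat\sigma$, so that
$F(y)\ge1/2$ by Cantelli's inequality. Since $e^{k\eps}\le e\,\delta^{-1/4}$,
$2\delta/\eps\le\sqrt\delta$ and $\delta\le10^{-4}$,
\[
F(y+k\Delta/2)\ge\delta^{1/4}/(2e)-\sqrt\delta>\delta .
\]
On the other hand, $Y$ satisfies \eqref{eq:mgf} with $\hat\sigma^2$ in place of $v$. The sub-gamma
tail bound \citep[Section~2.4]{blm13} gives $F(\E V+\hat\sigma\sqrt{2\ell}+\kappa\ell)\le\delta$.
Comparing the two bounds and using $\ell\ge9$,
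\[
\frac{\ell\Delta}{8\eps}\le\frac{k\Delta}2\le\hat\sigma(1+\sqrt{2\ell})+\kappa\ell
\le2\hat\sigma\sqrt\ell+\frac{\ell\Delta}{16\eps}.
\]
Hence $\hat\sigma\ge\Delta\sqrt\ell/(32\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:buffer}(b),(c)]
Suppose the mechanism is $(\eps,\delta)$-DP with noise $\sigma$. Note that
$(N/M)^2\ell/\eps^2=T\sigma_*^2$. In both cases below, the assumption $N/M\ge CL$ with $C$ large
ensures $W\le N/2$ and the hypotheses of Lemma~\ref{lem:packing}.

For (b), let $R=\lceil\log(2^{18}b)\rceil\le3L$ and $W=RM+b\le2RM$. Then $\rho\le e^{-R}\le1/2$, so
$m(1-\rho)\ge N/4$ and $\Delta\ge N/(4RM)$. Choice (ii) has $\kappa\le2/R\le1$ and
$v\le8Ne^{-R}/R^2\le2^{-15}T/R^2$. Hence
\[
\sigma^2\ge\frac{2^{-14}\sigma_*^2-2^{-15}}{R^2}\ge\frac{2^{-15}\sigma_*^2}{R^2}.
\]

For (c), let $W=2b$. Since $b\le M$, we have $1-\rho\ge1-e^{-b/M}\ge b/(2M)$. So
$m(1-\rho)\ge Nb/(4M)$ and $\Delta\ge N/(4M)$. Choice (i) has $v\le16Tb^2/M$. Hence
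\[
\sigma^2\ge2^{-14}\sigma_*^2-\frac{16b^2}M
=\sigma_*^2\Big(2^{-14}-\frac{16M\eps^2}{T\ell}\Big)\ge2^{-15}\sigma_*^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:buffer}(a)}\label{app:upper}

Assume the hypotheses of the theorem, and let $\sigma\ge C(\sigma_*+L)$ with $C$ sufficiently
large. Fix the query method, a dataset $\bx$ of length $n\ge N+1$, and $\bx'=\bx_{-i}$. Put
$r_j=x'_{\min\{j+M-1,\,n-1\}}$. We allow slots to hold a special token $\star$, which \emph{is
evaluated as the record $r_j$ if it is emitted at step $j$}.

\subsection{Reduction to Two Comparisons}

Consider a buffer with $M'\in\{M-1,M\}$ slots, started after some fixed step. The records emitted up
to that step are fixed, as are the records in slots $2,\dots,M'$. The buffer performs a fixed number
of refill steps, possibly zero, where the record arriving at step $j$ is $r_j$. Then it drains.
Define three laws for the transcript $(g_1,\dots,g_T)$:
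\begin{itemize}[itemsep=0pt]
\item $\Rec(y)$: slot $1$ initially holds the record $y$.
\item $\Star$: slot $1$ initially holds $\star$.
\item $\Pin$: slot $1$ initially holds $\star$. Whenever it is chosen at a refill step $j$, it is
refilled with $\star$ instead of $r_j$.
\end{itemize}

\begin{proposition}\label{prop:two}
For every such buffer and every record $y$, we have $\Rec(y)\approx_{\eps/3,\,10\delta^2}\Star$ and
$\Star\approx_{\eps/3,\,10\delta^2}\Pin$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:buffer}(a), assuming Proposition~\ref{prop:two}]
Let $P_0,P_1,P_2,P_3$ be the transcript laws on the following inputs, respectively: $\bx$; the
dataset $\bx$ with $x_i$ replaced by $\star$; the dataset $\bx'$ with $\star$ appended; and $\bx'$.

The first three inputs have length $n$ and agree before position $i$. Condition on the first
$(i-M)_+$ slot choices, and call the slot that holds position $i$ slot $1$. On the first two inputs,
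the arrival at each later refill step $j$ is $x_{j+M}=r_j$. So $P_0$ and $P_1$ become $\Rec(x_i)$
and $\Star$.

We claim that $P_2$ becomes $\Pin$. The emitted token is always uniform in the buffer, so we may
rearrange the slots between steps. Keep the most recently read token in slot $1$. The other slots
then start with the same records as in $\Star$. Just before refill step $j$, slot $1$ holds $r_j$.
If another slot is chosen, its record is emitted and $r_j$ moves there. If slot $1$ is chosen, $r_j$
is emitted, which has the same effect as emitting $\star$. After the last refill, slot $1$ holds the
appended $\star$. This is exactly $\Pin$.

The runs for $P_2$ and $P_3$ can be coupled to emit the same records through step $n-M$. At that
point the run for $P_3$ holds a collection $B$ of $M-1$ records, and the run for $P_2$ holds $B$ and
$\star$. Step $n$ is not observed, because $N<n$. Condition on the common prefix and on the token
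that the run for $P_2$ would emit at step $n$. If that token is $\star$, the two laws coincide. If
it is a record $y$, they are $\Star$ and $\Rec(y)$ for a buffer with $M-1$ slots and no refills.

By joint convexity, $P_k\approx_{\eps/3,\,10\delta^2}P_{k+1}$ for $k=0,1,2$. By \eqref{eq:chain},
$P_0\approx_{\eps,\,30e\delta^2}P_3$. Finally, $30e\delta^2\le\delta$.
\end{proof}

The rest of this appendix proves Proposition~\ref{prop:two}.

\subsection{Secret Slots, Seeds and Clones}\label{app:seeds}

Set
\[
q=\frac bM,\qquad K=\min\Big\{M-1,\ \Big\lfloor\frac{\sigma^2}{4800\,qL}\Big\rfloor\Big\},\qquad
s^2=\frac{\sigma^2}{12qK},\qquad \gamma=\frac{10\sqrt L}s .
\]
Then $s^2\ge400L$ and $\gamma\le1/2$. Since $\sigma\ge CL$ and $q\le1$, either $K=M-1$ or
$qK\ge24L$. Since also $M\ge CL$, in both cases $K\ge24L$. Using $\sigma\ge C\sigma_*$ and
$qT=N/M\ge L$, we get
\begin{equation}\label{eq:K}
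\frac K{\gamma^2}=\frac{\sigma^2}{1200\,qL}\ge\frac{C^2}{1200}\cdot\frac\ell{\eps^2}.
\end{equation}

\paragraph{Secret slots.}
Call slots $1,\dots,K$, and the steps that choose them, \emph{secret}. Condition on which steps are
secret and on the slots chosen at all other steps. The records emitted at the other steps are now
fixed, and they are the same in $\Rec(y)$, $\Star$ and $\Pin$. The secret refill steps choose
independent uniform slots in $[K]$. The secret draining steps choose a uniform ordering of $[K]$.

Except with probability $\delta^2$, every batch has at most $12qK$ secret steps. If $K=M-1$ this is
certain, as $b\le2qK$. Otherwise, let $k=\lceil12qK\rceil\ge12L$. Any $k$ given steps are all secret
with probability at most $(K/M')^k$. So the failure probability is at most
$T\binom bk(K/M')^k\le T(e/6)^k\le\delta^2$. By joint convexity we may assume that the bound holds,
at an additive cost of $\delta^2$.

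We can now split the noise of each batch. Every secret step receives its own independent
$\cN(0,s^2I)$, and the remaining variance is added to the batch sum.

\paragraph{Seeds.}
Give each token in a secret slot a \emph{name} $y$, which is a record, and a real \emph{seed} $\xi$.
If the token is emitted at step $j$ of batch $t$, let its noisy contribution be
\[
\psi_t(r_j)+\xi w+\cN\big(0,\,s^2(I-ww^\top)\big),\qquad w=\frac{\psi_t(y)-\psi_t(r_j)}2 .
\]
The covariance is valid because $\|w\|\le1$. An independent seed $\xi\sim\cN(2,s^2)$ gives
$\cN(\psi_t(y),s^2I)$, the contribution of the record $y$. An independent seed
$\xi\sim\nu_0:=\cN(0,s^2)$ gives $\cN(\psi_t(r_j),s^2I)$, the contribution of $\star$,
\emph{whatever the name is}. Each seed is used once, so both statements also hold conditionally on
the past. This accounts for adaptive queries. The transcript is now a fixed randomized function of
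the names and seeds, listed in order of emission.

The density of $\cN(2,s^2)$ with respect to $\nu_0$ is $e^Z$, where $Z=2(\xi-1)/s^2$. Let $\nu$ have
density $e^Z$ on $\{|Z|\le\gamma\}$ and density $1$ elsewhere. The reflection $\xi\mapsto2-\xi$
exchanges the two Gaussians and preserves $|Z|$, so $\nu$ is a probability measure. Its total
variation distance from $\cN(2,s^2)$ is at most
\[
\nu_0(|Z|>\gamma)\le\nu_0\big(|\xi|>4s\sqrt L\big)\le2e^{-8L}.
\]
From now on, records draw their seeds from $\nu$. At most $N$ seeds are used, so this changes each
transcript law by at most $2Ne^{-8L}\le\delta^2$. The function $h=d\nu_0/d\nu-1$ satisfies
\begin{equation}\label{eq:h}
\E_\nu h=0,\qquad |h|\le2\gamma,\qquad
\E_\nu h^2\le\int(e^{-Z}-1)^2e^Z\,d\nu_0=e^{4/s^2}-1\le\frac8{s^2}.
\end{equation}

\paragraph{Clones.}
Since $e^{-\gamma}\ge1/2$, we can write $\nu=\frac12\nu_0+\frac12\nu_1$ for a probability measure
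$\nu_1$. Thus each record in a secret slot tosses a fair coin. On heads it is a \emph{clone} and
draws its seed from $\nu_0$. On tails it draws its seed from $\nu_1$. Call clones and copies of
$\star$ \emph{blank}. All blank tokens have the same effect on the transcript.

The reductions so far cost at most $4\delta^2$ in either comparison. It remains to prove each
comparison with parameters $(\eps/3,\,3\delta^2)$.

\subsection{\texorpdfstring{$\Rec(y)$ vs $\Star$}{Rec vs Star}}

Consider slot $1$ together with those of slots $2,\dots,K$ that initially hold clones. Their number
$H$ stochastically dominates $\mathrm{Bin}(K,1/2)$. So $H\ge K/4$ except with probability
$e^{-K/8}\le\delta^2$. Condition on this set of slots, and on the sequence of slot choices up to a
relabeling of these $H$ slots. This fixes the $H$ steps at which their initial tokens leave, and it
fixes the records emitted at all other steps. The initial token of slot $1$ leaves at a uniformly
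random one of the $H$ steps.

Give all $H$ initial tokens the name $y$. Both transcripts are then the same post-processing of the
$H$ seeds in order of departure. Under $\Star$ these seeds have law $Q=\nu_0^{\otimes H}$. Under
$\Rec(y)$ they have a law $P$ with density
\[
\Lambda=\frac1H\sum_{k=1}^H\frac{d\nu}{d\nu_0}(\xi_k)\le2
\]
with respect to $Q$. Under $Q$ the summands are independent, have mean $1$, and lie in an interval
of length $3\gamma$. Hoeffding's inequality and \eqref{eq:K} give
\[
Q\big(|\Lambda-1|>\eps/10\big)\le2\exp\Big(-\frac{K\eps^2}{1800\gamma^2}\Big)\le\frac{\delta^2}2 .
\]
The same event has $P$-probability at most $\delta^2$, and outside it $|\log\Lambda|\le\eps/3$. This
proves the first comparison.

\subsection{\texorpdfstring{$\Star$ vs $\Pin$}{Star vs Pin}}

\paragraph{Removing the pinned slot.}
Record the secret emissions as a sequence of symbols: ``blank'' for a blank token, and the identity
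of the token otherwise. The law of this sequence determines the law of the transcript.

Let $H_j\ge1$ be the number of blank tokens in the secret slots just before a secret refill step
$j$. In $\Pin$, the set of non-blank tokens in these slots evolves as a Markov chain:
\begin{itemize}[itemsep=0pt]
\item Each non-blank token is emitted with probability $1/K$. Its replacement is blank with
probability $1/2$.
\item A blank token is emitted with probability $H_j/K$. Given this, it came from slot $1$ with
probability $1/H_j$. So its replacement is blank with probability $(1+1/H_j)/2$.
\end{itemize}
A non-blank replacement is always $r_j$. When the buffer drains, the $K$ tokens leave in uniformly
random order.

Now run the \emph{ordinary} slot dynamics of $\Star$, with one change. Let the arrival $r_j$ be a
clone with probability $(1+\theta_j)/2$, where
\[
\theta_j=\frac{\mathbf 1[\text{the token emitted at step $j$ is blank}]}{H_j}.
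\]
This process has the same initial law and the same transitions as the chain above. Its transcript
law is therefore exactly $\Pin$. Its slot choices and names, however, are those of $\Star$. Only the
law of the seeds differs.

\paragraph{Bounding the bias.}
Generate the biased coin by tossing a fair coin and then forcing heads with probability $\theta_j$.
Given the slot choices, the records in the secret slots at any step have independent fair coins. So
$H_j$ stochastically dominates $\mathrm{Bin}(K,1/2)$. Replacing $\theta_j$ by $\min\{\theta_j,4/K\}$
at all steps $j\le N$ therefore changes the transcript law by at most $Ne^{-K/8}\le\delta^2$.

Consider the slot choices, the initial seeds, and the seeds $\xi_j$ of the arrivals at secret refill
steps $j\le N$. There are at most $12qKT$ such arrivals. Let $P$ be the joint law of these variables
in the capped process, and let $Q$ be their law in $\Star$. Both transcripts are the same
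post-processing of them.

The slot choices and initial seeds have the same joint law under $P$ and $Q$. Under $Q$, the $\xi_j$
are further independent draws from $\nu$. Under $P$, given all slot choices and all earlier coins
and seeds, $\xi_j$ has law
\[
\tfrac{1+\theta_j}2\,\nu_0+\tfrac{1-\theta_j}2\,\nu_1=(1-\theta_j)\nu+\theta_j\nu_0 .
\]
Averaging over the earlier coins shows that
\[
\Lambda:=\frac{dP}{dQ}=\prod_j\big(1+\bar\theta_j\,h(\xi_j)\big),
\]
where $\bar\theta_j\in[0,4/K]$ depends only on the slot choices and the earlier seeds.

By Taylor's theorem, $(1+u)^\beta\le1+\beta u+3\beta^2u^2$ whenever $|\beta|\ge2$ and
$|\beta u|\le1/2$. Let $\alpha=9\ell/\eps$ and $\beta\in\{\alpha+1,-\alpha\}$. From \eqref{eq:K} and
$K\ge\ell$ we get $K/\gamma\ge C\ell/(35\eps)$, so
$|\beta\bar\theta_jh|\le8|\beta|\gamma/K\le1/2$. Taking conditional expectations one arrival at a
time and using \eqref{eq:h},
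\[
\log\E_Q\Lambda^\beta\le12qKT\cdot3\beta^2\cdot\frac{16}{K^2}\cdot\frac8{s^2}
=O\Big(\frac{\beta^2q^2T}{\sigma^2}\Big)=O\Big(\frac{\ell\,\sigma_*^2}{\sigma^2}\Big)\le\ell .
\]
The implied constants are absolute, so the last inequality holds for large $C$. By Markov's
inequality,
\[
P(\Lambda>e^{\eps/3})\le e^{-3\ell}\,\E_Q\Lambda^{\alpha+1}\le\delta^2,\qquad
Q(\Lambda<e^{-\eps/3})\le e^{-3\ell}\,\E_Q\Lambda^{-\alpha}\le\delta^2 .
\]
Thus $P\approx_{\eps/3,\,\delta^2}Q$. Undoing the cap costs at most $e^{\eps/3}\delta^2\le2\delta^2$.
This proves the second comparison, and with it Proposition~\ref{prop:two}.\qed

\section{Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Fix a dataset and a query method, and let $p_{t,i}=\Pr[i\in S_t]$. Let $P$ be the transcript law of
$\ABLQ_\cU$. Let $P^\circ$ be the transcript law of the averaged mechanism
$g_t=\sum_ip_{t,i}\psi_t(x_i)+e_t$.

\begin{lemma}\label{lem:avg}
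Fix $b,M,c$ and let $\sigma=c\sqrt T$. Then $\mathrm{KL}(P\|P^\circ)\to0$ as $T\to\infty$, uniformly
over datasets, dimensions and query methods.
\end{lemma}
\begin{proof}
Let $\zeta_t$ be the total variation distance between the law of $S_t$ given $g_{<t}$ and its
unconditional law. We first show that $\max_t\E\zeta_t\to0$.

Let $k=\lceil\sqrt T\rceil$, with $T$ large enough that $kb>M$. Let $\Omega$ be the slot choices made
during batches $\max\{1,t-k\},\dots,t$. If $t\le k+1$, then $\Omega$ determines $S_t$. Otherwise,
batches $t-k,\dots,t-1$ contain at least $kb-M$ refill steps, and $\Omega$ determines $S_t$ unless
these steps miss some slot. That has probability at most $\eta=Me^{-(kb-M)/M}$.

All steps before batch $t-k$ are refill steps, so $\Omega$ is independent of $g_{<t-k}$. Given
$\Omega$ and the earlier answers, each later answer is a mixture of Gaussians whose means have norm
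at most $b$. Its KL divergence from $\cN(0,\sigma^2I)$ is therefore at most $b^2/(2\sigma^2)$. By the
chain rule, the mutual information between $\Omega$ and $g_{<t}$ is at most $kb^2/(2\sigma^2)$.
Pinsker's inequality gives
\[
\E\zeta_t\le2\eta+\frac{b\sqrt k}{2\sigma}\longrightarrow0 .
\]

Now condition on $g_{<t}$ and let $U=\sum_{i\in S_t}\psi_t(x_i)-\sum_ip_{t,i}\psi_t(x_i)$. Then
$\|U\|\le2b$ and $\|\E U\|\le2b\zeta_t$. Let $U'$ be a conditionally independent copy of $U$. The KL
divergence between the two conditional laws of $g_t$ is at most their $\chi^2$ divergence. For
$\sigma\ge2b$, the latter is
\[
\E e^{\langle U,U'\rangle/\sigma^2}-1\le\frac{4b^2\zeta_t^2}{\sigma^2}+\frac{16b^4}{\sigma^4},
\]
using $e^u\le1+u+u^2$ for $|u|\le1$. Summing over $t$,
\[
\mathrm{KL}(P\|P^\circ)\le\frac{4b^2}{c^2}\max_t\E\zeta_t+\frac{16b^4}{c^4T}\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
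By Lemma~\ref{lem:avg} and Pinsker's inequality, it suffices to find the limiting privacy curve of
the averaged mechanism. Fix $\bx'=\bx_{-i^*}$. Let $d_t\le2b$ be the $\ell_1$ distance between the
two vectors of inclusion probabilities for batch $t$, indexed by record. The $t$th averaged query
has sensitivity at most $d_t$.

All but at most $M$ batches consist only of refill steps on both datasets. For such a batch, and
with $u=(i-M)_+$, both datasets have
\[
p_{t,i}=\begin{cases}
p\,(1-1/M)^{(t-1)b-u}&\text{if }u\le(t-1)b,\\
1-(1-1/M)^{(tb-u)_+}&\text{otherwise,}
\end{cases}
\]
where $0^0=1$. As $i$ increases, this sequence rises to $p$ and then falls to $0$. Every record
after position $i^*$ moves forward by one position in $\bx'$. Hence
\[
d_t=p_{t,i^*}+\sum_{i>i^*}|p_{t,i}-p_{t,i-1}|=2\max_{i\ge i^*}p_{t,i}\le2p,
\]
with equality if $i^*=1$. So $\sum_td_t^2\le4p^2T+4b^2M$. Gaussian composition gives
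$\limsup_T\delta_\cU(\eps)\le\Gamma(2p/c,\eps)$.

For the converse, take $n>N+M$ distinct records and $i^*=1$. Let $\psi_t$ assign to each record the
sign of the difference between its two inclusion probabilities. The averaged mechanism then outputs
two Gaussian vectors whose means differ by $2p$ in each of the $T$ coordinates. Their divergence is
exactly $\Gamma(2p/c,\eps)$.

Finally, $\delta_\cU(\eps)$ is nonincreasing in $\sigma$, since extra noise can be added by
post-processing each answer. The function $\Gamma(2p/c,\eps)$ is strictly decreasing in $c$ and
equals $\delta$ at $c=2p\,\sigma_\cG(\eps,\delta)$. This gives the stated limit for $\sigma_\cU$.
\end{proof}

\end{document}
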